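# Classification of the reflexive Banach spaces with a weakly continuous duality mapping, and the need for the viscosity term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many convergence theorems for accretive mappings are stated in reflexive Banach spaces with a weakly sequentially continuous duality mapping $J_\varphi$. We determine these spaces. In infinite dimensions the gauge must be $\varphi(t)=ct^{p-1}$ with $1<p<\infty$, and the spaces are exactly the $\ell^p$-sums of smooth separable spaces whose norms satisfy $\|x\|^p=\|Ux\|^p+w(x)$. Here $U$ is a linear embedding into an $\ell^p$-sum of finite-dimensional spaces, and $w$ is a weakly sequentially continuous remainder that can be made arbitrarily small, but not always zero. The proof refines an embedding theorem of Kalton and Werner and removes its separability assumption. On every infinite-dimensional space of the class, and for any step sizes with divergent sum, we construct an m-accretive mapping with a unique zero for which the proximal point algorithm does not converge strongly. Within the class, we also show that the viscosity iteration with $l\ge2$ averaged resolvents, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$ converges strongly to a common zero for all admissible data if and only if the space is strictly convex.

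*Keywords:* Weakly continuous duality mapping, gauge, accretive mapping, common zero, viscosity approximation, proximal point algorithm.

*2020 MSC:* 46B20, 46B04, 47H06, 47H09, 47J25.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $\rightharpoonup$ denotes weak convergence. A *gauge* is a continuous increasing bijection $\varphi$ of $[0,\infty)$. Its *duality mapping* is
$$J_\varphi(x)=\{x^*\in E^*:\ \langle x,x^*\rangle=\|x\|\varphi(\|x\|),\ \|x^*\|=\varphi(\|x\|)\}.$$
We call $J_\varphi$ *weakly continuous* if it is single-valued and weak-to-weak\* sequentially continuous. For $\varphi(t)=t^{p-1}$ we write $j_p$, so $j_2$ is the normalized duality mapping.

A possibly multivalued mapping $A$ is *accretive* if, whenever $v_1\in Au_1$ and $v_2\in Au_2$, some $j\in j_2(u_1-u_2)$ satisfies $\langle v_1-v_2,j\rangle\ge0$. Its resolvents $J_r^A=(I+rA)^{-1}$, $r>0$, are nonexpansive, and we put $N(A)=A^{-1}(0)$. The mapping is *m-accretive* if the resolvents are defined on all of $E$. This is the case for $A=I-T$ with $T:E\to E$ nonexpansive. We say that $A$ satisfies the *range condition* on a closed convex set $K$ if $\overline{D(A)}\subset K\subset R(I+rA)$ for all $r>0$.

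Browder [5] used weakly continuous duality mappings to carry Hilbert space arguments over to $\ell^p$. Opial [19] showed that $L^p[0,1]$, $1<p<\infty$, $p\ne2$, has no such mapping, and Gossez and Lami Dozo [11] related the hypothesis to Opial's condition. Xu, Kim and Yin [24] observed that $j_2$ is not weakly continuous on $\ell^p$ for $p\neq2$.

The hypothesis became one of the standard settings for finding zeros of accretive mappings. Reich [20] used it to prove the convergence of $J_r^Ax$ as $r\to\infty$. Xu [23] used it for the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J^A_{r_n}x_n ,$$
and Zegeye and Shahzad [25] treated finite families. Following the viscosity method of Moudafi [18], Wang, Li and Pan [21] studied
$$\begin{cases}y_n=a_1J^{A_1}_{r_n}x_n+\dots+a_lJ^{A_l}_{r_n}x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{cases}\tag{1.1}$$
where $a_i>0$ and $\sum a_i=1$. We call the data *admissible* if $K$ is closed and convex, $x_0\in K$, $f:K\to K$ is a contraction, the $A_i$ are accretive with the range condition on $K$, and $\Omega=\bigcap_iN(A_i)\ne\emptyset$. The theorem of [21] gives strong convergence to a point of $\Omega$ when $E$ is reflexive and strictly convex, $J_\varphi$ is weakly continuous for some gauge, and
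$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \inf r_n>0,\tag{1.2}$$
with $\{\alpha_n\}$ and $\{r_n\}$ of bounded variation.

Two questions lie behind such results. The first is which spaces and gauges they cover. The second is whether the term $\alpha_nf(x_n)$ is needed in those spaces. It is needed in $\ell^2$, by the examples of Genel and Lindenstrauss [10], Güler [12] and Hundal [13]; see also [2, 3]. But these examples cannot be transplanted to a space that contains no copy of $\ell^2$.

We answer both questions for reflexive spaces.

- Theorem 3.1 shows that, in a space without the Schur property, only power gauges can occur.
- Theorem 3.2 describes isometrically all infinite-dimensional reflexive spaces with a weakly continuous duality mapping, separable or not.
- Theorem 3.5 shows that in each of these spaces the proximal point and Mann iterations can fail to converge strongly.
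- Theorem 3.6 determines the spaces of this class in which (1.1) always converges strongly to a common zero.

The closest earlier work on the first question is by Kalton and Werner [14]. They proved that a separable space that does not contain $\ell^1$ and has their property $(m_p)$, $1<p<\infty$, embeds almost isometrically into an $\ell^p$-sum of finite-dimensional spaces. In the separable case, the almost isometric part of Theorem 3.2 follows from their theorem and Theorem 3.1. To our knowledge, the restriction on the gauge, the weakly continuous remainder and the nonseparable decomposition are new. Our embedding adapts their use of finite-dimensional quotients and averaging, and we prove it in full.

## 2. Preliminaries

Put $\Phi(t)=\int_0^t\varphi(s)\,ds$. Then $J_\varphi$ is the subdifferential of $\Phi(\|\cdot\|)$. It is single-valued exactly when $E$ is smooth, and it is then the Gâteaux derivative of $\Phi(\|\cdot\|)$.

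The space $E$ has the *Schur property* if its weakly null sequences are norm null. An infinite-dimensional reflexive space never has it. We also use the following form of the Eberlein–Šmulian theorem [9]: in a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set.

From now on $1<p<\infty$ and $1/p+1/p'=1$. An $\ell^p$-sum of reflexive, smooth or strictly convex spaces has the same property.

Following [14], $E$ has *property $(m_p)$* if
$$\|x+z_n\|^p-\|z_n\|^p\to\|x\|^p\qquad\text{whenever }x\in E,\ z_n\rightharpoonup0 .$$
Equivalently, $x_n\rightharpoonup x$ implies
$$\|x_n-y\|^p-\|x_n-x\|^p\to\|x-y\|^p\qquad(y\in E).\tag{2.1}$$
The functions of $y$ in (2.1) are equi-Lipschitz on bounded sets, so the convergence is uniform on compact sets.

Let $0<\varepsilon<1$. A separable Banach space $Y$ is a *$(p,\varepsilon)$-model space* if there are finite-dimensional spaces $X_n$ and a linear map $U:Y\to(\sum_nX_n)_{\ell^p}$ such that
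$$\|x\|^p=\|Ux\|^p+w(x),\qquad |w(x)|\le\varepsilon\|x\|^p,\tag{2.2}$$
where $w:Y\to\mathbb R$ is weakly sequentially continuous. Such a map $U$ is an isomorphic embedding, so $Y$ is reflexive.

**Lemma 2.1** ([11, 15]). *If $J_\varphi$ is weakly continuous and $z_n\rightharpoonup0$, then $\Phi(\|x+z_n\|)-\Phi(\|z_n\|)\to\Phi(\|x\|)$ for every $x\in E$.*

Indeed, the difference equals $\int_0^1\langle x,J_\varphi(z_n+sx)\rangle\,ds$, and dominated convergence applies.

**Lemma 2.2** ([22]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\sigma_n$, where $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\limsup\sigma_n\le0$. Then $s_n\to0$.*

**Lemma 2.3** ([6] and [21, Lemmas 2.5 and 2.6]). *Let $E$ be reflexive and strictly convex, let $J_\varphi$ be weakly continuous, and let the data be admissible. Then some $q\in\Omega$ satisfies $\langle f(q)-q,J_\varphi(z-q)\rangle\le0$ for all $z\in\Omega$.*

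**Lemma 2.4.** *Property $(m_p)$ holds in finite-dimensional spaces and in $(p,\varepsilon)$-model spaces. It passes to closed subspaces and to $\ell^p$-sums. If $E$ is smooth and has $(m_p)$, then $j_p$ is weakly continuous.*

*Proof.* Finite-dimensional spaces and subspaces need no argument. In an $\ell^p$-sum, the defining limit for a finitely supported $x$ follows coordinate by coordinate, and it extends to all $x$ by density. In a model space, therefore, $z_n\rightharpoonup0$ gives
$$\|x+z_n\|^p-\|z_n\|^p=\|Ux+Uz_n\|^p-\|Uz_n\|^p+w(x+z_n)-w(z_n)\to\|Ux\|^p+w(x)=\|x\|^p .$$

Now let $E$ be smooth with $(m_p)$, and let $x_n\rightharpoonup x$. For $y\in E$ and $t>0$, the subdifferential inequality and (2.1) give
$$pt\langle y,j_p(x_n)\rangle\le\|x_n+ty\|^p-\|x_n\|^p\to\|x+ty\|^p-\|x\|^p .$$
Dividing by $t$ and letting $t\downarrow0$ yields $\limsup\langle y,j_p(x_n)\rangle\le\langle y,j_p(x)\rangle$. The same inequality for $-y$ completes the proof. ∎

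**Lemma 2.5.** *Let $E$ be separable and reflexive with $(m_p)$, and let $\delta>0$. Let $H_1\subset H_2\subset\cdots$ be finite-dimensional subspaces with dense union.*

(i) *For each finite-dimensional subspace $F$ there is a closed subspace $Z$ of finite codimension such that*
$$\operatorname{dist}(x,Z)^p+\operatorname{dist}(x,F)^p\ge(1-\delta)\|x\|^p\qquad(x\in E).$$

(ii) *For each closed subspace $Z$ of finite codimension and all large $k$,*
$$\operatorname{dist}(x,Z)^p+\operatorname{dist}(x,H_k)^p\le(1+\delta)\|x\|^p\qquad(x\in E).$$

*Proof.* (i) Take unit functionals $g_i$ with $\|x\|=\sup_i|g_i(x)|$ for all $x$, and put $Z_k=\bigcap_{i\le k}\ker g_i$. Suppose that for each $Z_k$ the inequality fails at a unit vector $x_k$. Along a subsequence, $x_k\rightharpoonup x$, and nearest points to $x_k$ in $F$ converge to some $y$. By (2.1), $\|x_k-x\|^p\to1-\|x\|^p$ and
$$\operatorname{dist}(x_k,F)^p\to\|x-y\|^p+1-\|x\|^p .$$
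Since $\operatorname{dist}(x_k,Z_k)\ge|g_i(x_k)|$ for $k\ge i$, we also have $\liminf\operatorname{dist}(x_k,Z_k)\ge\|x\|$. So the left side of the inequality has lower limit at least $1$, a contradiction.

(ii) Otherwise there are unit vectors $x_k\rightharpoonup x$ violating the inequality for $k$ in an infinite set. Since $E/Z$ is finite-dimensional, $\operatorname{dist}(x_k,Z)\to\operatorname{dist}(x,Z)\le\|x\|$. Moreover
$$\operatorname{dist}(x_k,H_k)\le\|x_k-x\|+\operatorname{dist}(x,H_k)\to(1-\|x\|^p)^{1/p}.$$
So the left side has upper limit at most $1$, again a contradiction. ∎

The next proof uses the back-and-forth construction familiar from separable complementation in reflexive spaces [16].

**Lemma 2.6.** *A reflexive space with $(m_p)$ is isometrically the $\ell^p$-sum of a family of separable closed subspaces.*

*Proof.* Fix $y\in E$. For each integer $k\ge1$, the set
$$\{z:\ \|z\|\le k,\ \big|\|y+z\|^p-\|y\|^p-\|z\|^p\big|\ge1/k\}$$
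contains no weakly null sequence. Hence $0$ is not in its weak closure, and the set misses the common kernel of finitely many functionals. Taking all $k$, we obtain a countable set $G(y)\subset E^*$ such that
$$\|y+z\|^p=\|y\|^p+\|z\|^p\tag{2.3}$$
whenever every member of $G(y)$ vanishes at $z$.

Suppose $E\ne\{0\}$. Construct increasing sequences of countable $\mathbb Q$-linear subspaces $D_n\subset E$ and $G_n\subset E^*$, with $D_0\neq\{0\}$, as follows. The space $G_n$ contains $G(y)$ for all $y\in D_n$. For each $g\in G_n$, the space $D_{n+1}$ contains a unit vector at which $g$ attains its norm. Let $Y$ and $G$ be the norm closures of the two unions, and let $Z\subset E$ be the annihilator of $G$.

Then (2.3) holds on $Y\times Z$, so $Y+Z$ is closed. A functional $g$ that annihilates $Z$ belongs to $G$ by reflexivity, and thus $\|g\|=\|g|_Y\|$. Hence only $g=0$ annihilates $Y+Z$. So $E=Y\oplus_pZ$, with $Y$ separable and nonzero.

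Repeat this transfinitely. Put $E_0=E$, write $E_\beta=Y_\beta\oplus_pE_{\beta+1}$ as long as $E_\beta\ne\{0\}$, and take intersections at limit ordinals. We claim that for every $\lambda$,
$$E=\Big(\sum_{\beta<\lambda}Y_\beta\Big)_{\ell^p}\oplus_pE_\lambda .$$
The $p$-th power of the norm is additive on finite sums from these subspaces, so we only need to show that they span $E$. Successor steps are clear. Let $\lambda$ be a limit ordinal and $x\in E$. The earlier decompositions give components $y_\beta\in Y_\beta$ of $x$ with $\sum_{\beta<\lambda}\|y_\beta\|^p\le\|x\|^p$. The vector $x-\sum_{\beta<\lambda}y_\beta$ lies in every $E_\gamma$ with $\gamma<\lambda$, and hence in $E_\lambda$. This proves the claim. The spaces $E_\beta$ decrease strictly, so eventually $E_\lambda=\{0\}$. ∎

The rescaling in the next proof is the one used for asymptotically isometric copies of sequence spaces; compare [8]. We write $\{e_n\}$ for the unit vector basis.

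**Lemma 2.7.** *Let $E$ be infinite-dimensional, reflexive and smooth, with $(m_p)$, and let $\eta_n>0$. There are linear maps $V:\ell^p\to E$ and $W:E\to\ell^p$ such that*
$$\|Va\|<\|a\|\ \ (a\ne0),\qquad\|W\|\le1,\qquad\|WVe_n-e_n\|\le\eta_n\ \ (n\ge1).$$

*Proof.* Take unit vectors $z_i\rightharpoonup0$. By Lemma 2.4, the unit functionals $g_i=j_p(z_i)$ are weak\* null. We first show that
$$\limsup_i\|g+tg_i\|\le(\|g\|^{p'}+|t|^{p'})^{1/p'}\qquad(g\in E^*,\ t\in\mathbb R).\tag{2.4}$$
Pass to a subsequence realizing the upper limit, along which unit vectors $x_i$ norming $g+tg_i$ converge weakly to some $x$. Then
$$\|g+tg_i\|=g(x)+t\,g_i(x_i-x)+o(1)\le\|g\|\|x\|+|t|(1-\|x\|^p)^{1/p}+o(1),$$
and Hölder's inequality gives (2.4).

Choose $\delta_n>0$ with $(n+3)\sum_{j\ge n}\delta_j\le\eta_n$. The estimates (2.1) and (2.4) are uniform on compact sets. Using this and homogeneity, we pass to a subsequence such that
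$$\|x+tz_n\|\le(1+\delta_n)(\|x\|^p+|t|^p)^{1/p},\qquad\|g+tg_n\|\le(1+\delta_n)(\|g\|^{p'}+|t|^{p'})^{1/p'}$$
for $x\in\operatorname{span}\{z_j\}_{j<n}$, $g\in\operatorname{span}\{g_j\}_{j<n}$ and $t\in\mathbb R$. We also require $|g_j(z_n)|+|g_n(z_j)|\le\delta_n$ for $j<n$.

Put $\kappa_n=\prod_{j\ge n}(1+\delta_j)^{-1}\in(0,1)$. Since $(1+\delta_n)\kappa_n=\kappa_{n+1}$, induction gives
$$\Big\|\sum_{j\le n}t_j\kappa_jz_j\Big\|\le\kappa_{n+1}\|(t_j)_{j\le n}\|_p,\qquad\Big\|\sum_{j\le n}t_j\kappa_jg_j\Big\|\le\kappa_{n+1}\|(t_j)_{j\le n}\|_{p'} .$$
Define $Ve_n=\kappa_n^2z_n$ and $Wx=(\kappa_ng_n(x))_n$. The first estimate gives $\|Va\|\le\|(\kappa_na_n)_n\|_p<\|a\|$ for $a\ne0$. The second gives $\|W\|\le1$ by duality. Finally,
$$\|WVe_n-e_n\|\le1-\kappa_n^3+(n-1)\delta_n+\sum_{j>n}\delta_j\le(n+3)\sum_{j\ge n}\delta_j\le\eta_n .$$
∎

**Lemma 2.8.** *Let $E$ be reflexive, smooth and strictly convex, with $(m_p)$. Let $A$ be accretive with the range condition on $K$, and let $q\in N(A)$. Suppose that $x_n\in K$, $x_n\rightharpoonup x$, $\inf r_n>0$, and that $v_n=J^A_{r_n}x_n$ satisfies $\|x_n-q\|-\|v_n-q\|\to0$. Then $v_n\rightharpoonup x$ and $x\in N(A)$.*

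*Proof.* It suffices to argue along subsequences, so assume that $v_n\rightharpoonup v$ and that the norms below converge. Put $m_n=(x_n+v_n)/2$ and $m=(x+v)/2$. Accretivity gives $\langle x_n-v_n,j_p(v_n-q)\rangle\ge0$, hence $\|m_n-q\|\ge\|v_n-q\|$. So $\|x_n-q\|$, $\|v_n-q\|$ and $\|m_n-q\|$ have the same limit. By (2.1),
$$\|x-q\|^p+\lim\|x_n-x\|^p=\|v-q\|^p+\lim\|v_n-v\|^p=\|m-q\|^p+\lim\|m_n-m\|^p .$$
The last limit is at most the mean of the other two. Therefore $\|m-q\|^p\ge\frac12(\|x-q\|^p+\|v-q\|^p)$, and strict convexity forces $v=x$. It follows that $\lim\|x_n-x\|=\lim\|v_n-x\|$.

Put $a=J_1^Ax$, so that $x-a\in Aa$. Accretivity, the subdifferential inequality and (2.1) give
$$\langle x-a,j_p(v_n-a)\rangle\le\frac1{r_n}\langle x_n-v_n,j_p(v_n-a)\rangle\le\frac{\|x_n-a\|^p-\|v_n-a\|^p}{p\,r_n}\to0 .$$
By Lemma 2.4, the left side tends to $\|x-a\|^p$. Thus $x=a$, and $0\in Ax$. ∎

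## 3. Main results

In a smooth space with the Schur property every $J_\varphi$ is weakly continuous, because it is norm-to-weak\* continuous. In all other spaces the gauge is determined up to a constant factor.

**Theorem 3.1.** *Let $E$ be a Banach space without the Schur property, and let $\varphi$ be a gauge. Then $J_\varphi$ is weakly continuous if and only if there are $c>0$ and $1<p<\infty$ such that $\varphi(t)=ct^{p-1}$ and $E$ is smooth with property $(m_p)$. The exponent $p$ is determined by $E$.*

*Proof.* Sufficiency is part of Lemma 2.4. For necessity, take a unit vector $e$ and unit vectors $z_n\rightharpoonup0$. By Lemma 2.1,
$$M(s,t):=\lim_n\|se+tz_n\|=\Phi^{-1}(\Phi(s)+\Phi(t))\qquad(s,t\ge0).$$
As a limit of norms, $M$ is positively homogeneous. We solve the resulting functional equation by a classical argument; compare [4].

Fix $\lambda>0$ and put $h(u)=\Phi(\lambda\Phi^{-1}(u))$. For $u=\Phi(s)$ and $v=\Phi(t)$,
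$$h(u+v)=\Phi(\lambda M(s,t))=\Phi(M(\lambda s,\lambda t))=h(u)+h(v).$$
Since $h$ is continuous, it is linear. Hence $\Phi(\lambda t)=\Phi(\lambda)\Phi(t)/\Phi(1)$ for all $\lambda,t>0$, and so $\Phi(t)=\Phi(1)t^p$ for some real $p$. As $\varphi=\Phi'$ is a gauge, $p>1$. Lemma 2.1 now states that $E$ has $(m_p)$. Finally, $M(1,1)=2^{1/p}$ determines $p$. ∎

**Theorem 3.2.** *Let $E$ be an infinite-dimensional Banach space and let $\varphi$ be a gauge. The following are equivalent.*

(i) *$E$ is reflexive and $J_\varphi$ is weakly continuous.*

(ii) *$\varphi(t)=ct^{p-1}$ for some $c>0$ and $1<p<\infty$, and for every $\varepsilon\in(0,1)$ the space $E$ is isometric to an $\ell^p$-sum of smooth $(p,\varepsilon)$-model spaces.*

(iii) *Statement* (ii) *holds for some $\varepsilon\in(0,1)$.*

*If $E$ is separable, one summand suffices in* (ii).

*Proof.* Clearly (ii) implies (iii). Under (iii), $E$ is reflexive and smooth, and Lemma 2.4 gives (i).

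Assume (i). By Theorem 3.1, the gauge is a power and $E$ is smooth with $(m_p)$. By Lemma 2.6, it remains to show that a separable reflexive space $E$ with $(m_p)$ is a $(p,\varepsilon)$-model space.

**Step 1.** We choose finite-dimensional quotients. Put $\delta_n=2^{-n-1}$ for $n\ge0$, and $F_0=\{0\}$. Applying the two parts of Lemma 2.5 alternately, we obtain closed subspaces $Z_n$ of finite codimension and increasing finite-dimensional subspaces $F_n$ with dense union such that, for all $x$,
$$\operatorname{dist}(x,Z_n)^p+\operatorname{dist}(x,F_n)^p\ge(1-\delta_n)\|x\|^p,\tag{3.1}$$
$$\operatorname{dist}(x,Z_n)^p+\operatorname{dist}(x,F_{n+1})^p\le(1+\delta_n)\|x\|^p.\tag{3.2}$$
For $0\le m\le n$, let $\pi_{m,n}$ be the quotient map onto the finite-dimensional space $X_{m,n}=E/(F_m+Z_n)$. Put
$$d_n(x)=\operatorname{dist}(x,F_n)^p,\qquad b_n=d_n-d_{n+1},\qquad w_{m,n}(x)=d_m(x)-d_{n+1}(x)-\|\pi_{m,n}x\|^p .$$
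Then $b_n\ge0$ and $\sum_{n\ge0}b_n(x)=\|x\|^p$.

Apply (3.1) and (3.2) to $x-y$, and take the infimum over $y\in F_m$. The distances to $F_n$ and $F_{n+1}$ do not depend on $y$, so
$$\|\pi_{m,n}x\|^p+d_n(x)\ge(1-\delta_n)d_m(x),\qquad\|\pi_{m,n}x\|^p+d_{n+1}(x)\le(1+\delta_n)d_m(x).$$
Since $d_m(x)\le\|x\|^p$, it follows that
$$|w_{m,n}(x)|\le b_n(x)+\delta_n\|x\|^p .\tag{3.3}$$

**Step 2.** We average over the intervals $[m,n]$. Fix an integer $N\ge2/\varepsilon$. Put $\omega_0=N$, $\omega_m=1$ for $m\ge1$, and
$$c_{m,n}=\frac{\omega_m}{(n+N)(n+N+1)}\qquad(0\le m\le n).$$
For every $k\ge0$ we have $\sum_{m\le k}\omega_m=k+N$ and $\sum_{n\ge k}\frac1{(n+N)(n+N+1)}=\frac1{k+N}$. Hence
$$\sum_{(m,n):\,m\le k\le n}c_{m,n}=1,\qquad\sum_{m=0}^nc_{m,n}=\frac1{n+N+1}.\tag{3.4}$$
Since $d_m-d_{n+1}=b_m+\dots+b_n$, the first identity gives
$$\sum_{m\le n}c_{m,n}\big(d_m(x)-d_{n+1}(x)\big)=\|x\|^p .$$
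By (3.3) and the second identity, for every $L\ge0$,
$$\sum_{n\ge L}\sum_{m=0}^nc_{m,n}|w_{m,n}(x)|\le\frac{2\|x\|^p}{L+N+1}.\tag{3.5}$$
Define
$$Ux=\big(c_{m,n}^{1/p}\,\pi_{m,n}x\big)_{m\le n},\qquad w=\sum_{m\le n}c_{m,n}w_{m,n}.$$
Then $U$ maps $E$ linearly into the $\ell^p$-sum of the spaces $X_{m,n}$, and $\|x\|^p=\|Ux\|^p+w(x)$. Taking $L=0$ in (3.5) gives $|w(x)|\le\varepsilon\|x\|^p$.

**Step 3.** We show that $w$ is weakly sequentially continuous. Let $x_k\rightharpoonup x$. By (2.1),
$$\|x_k-y\|^p-\|x_k\|^p\to\|x-y\|^p-\|x\|^p$$
uniformly for $y\in F_m$ with $\|y\|\le2\sup_k\|x_k\|$. This set contains the nearest points in $F_m$ to $x$ and to each $x_k$. Taking infima shows that $d_m-\|\cdot\|^p$ is weakly sequentially continuous.

The maps $\pi_{m,n}$ have finite rank, so each $w_{m,n}$ is weakly sequentially continuous. By (3.5), the series for $w$ converges uniformly on bounded sets. This completes the proof. ∎

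**Corollary 3.3.**

(i) *A reflexive space has an equivalent norm with a weakly continuous duality mapping if and only if it is isomorphic to a subspace of an $\ell^p$-sum of finite-dimensional spaces for some $1<p<\infty$. The norm can then be chosen strictly convex.*

(ii) *Let $E$ be infinite-dimensional and reflexive, with a weakly continuous duality mapping and exponent $p$. Then every infinite-dimensional closed subspace of $E$ contains an isomorphic copy of $\ell^p$. Consequently, no equivalent norm on $L^r[0,1]$ $(1<r<\infty,\ r\ne2)$, on $\ell^r\oplus\ell^s$ $(1<r<s<\infty)$ or on Tsirelson's space has a weakly continuous duality mapping for any gauge.*

(iii) *If the space in* (ii) *has a normalized basis isometrically equivalent to all its subsequences, then that basis is isometrically the unit vector basis of $\ell^p$.*

*Proof.* (i) The finite-dimensional case is clear. For necessity, take the direct sum of the maps $U$ given by Theorem 3.2. For sufficiency, replace the norm of each finite-dimensional summand by a smooth, strictly convex norm within a factor $2$, and use Lemma 2.4.

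(ii) Apply Lemma 2.7 to the subspace with $\sum\eta_n<1$. Then $WV$ is invertible, so $V$ is an isomorphic embedding. Each of the first two listed spaces contains $\ell^t$ for two different values of $t$, while $\ell^t$ contains $\ell^p$ only when $t=p$. Tsirelson's space contains no $\ell^p$.

(iii) The basis $\{z_n\}$ is weakly null by reflexivity. For $x\in\operatorname{span}\{z_1,\dots,z_n\}$ we therefore have $\|x+tz_{n+1}\|^p=\lim_k\|x+tz_k\|^p=\|x\|^p+|t|^p$. ∎

By (iii), the only reflexive Orlicz or Lorentz sequence spaces that have a weakly continuous duality mapping in their usual norms are isometric to the spaces $\ell^p$. The next example shows that the remainder in (2.2) cannot be omitted.

**Example 3.4.** Let $\mu$ be an atomless probability measure on a compact Lebesgue null set $C\subset(1,2)$. On $\ell^2$ put $Bx=(0,x_2/2,x_3/3,\dots)$ and
$$\nu(x)=\int\max\{|x_1|,\,c\|Bx\|_2\}\,d\mu(c),\qquad\|x\|^2=\|x\|_2^2+\nu(x)^2 .$$
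The function $\nu$ is weakly sequentially continuous, so the new norm has $(m_2)$. At each $x\ne0$ the integrand is differentiable for all but at most one $c$, so the norm is smooth. Hence $j_2$ is weakly continuous.

Suppose that this space is isometric to a subspace of an $\ell^p$-sum of finite-dimensional spaces. Then $p=2$ by Lemma 2.4 and Theorem 3.1. Thus $\|x\|^2=\sum_n\nu_n(x)^2$ for countably many seminorms $\nu_n$ with kernels of finite codimension.

Let $y\ne0$ with $y_1=0$, and put $\lambda=\|By\|_2$. On $t>0$, the distributional second derivative of $h(t)=\nu(te_1+y)$ is the image of $\mu$ under $c\mapsto\lambda c$. So the second derivative of $t\mapsto\|te_1+y\|^2$ has singular part $2hh''$, which is nonzero and carried by $\lambda C$. Taking $y=e_2$, we find an $n$ such that the second derivative of the convex function $t\mapsto\nu_n(te_1+e_2)^2$ has a nonzero singular part $\sigma$ on $(0,\infty)$.

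Choose $z\ne0$ with $z_1=0$ and $\nu_n(z)=0$. Replacing $e_2$ by $e_2+sz$ does not change this convex function, while $\|B(e_2+sz)\|_2$ takes every value $\lambda\ge\frac12$. Hence $\sigma$ is carried by $\lambda C$ for all $\lambda\ge\frac12$. But for each $t>0$ the set $\{\lambda:t\in\lambda C\}$ is null, so $\int\sigma(\lambda C)\,d\lambda=0$ by Fubini's theorem. This is a contradiction.

We turn to the viscosity term. The construction below moves a point through many small turns, as in [10, 13], using two-coordinate retractions of $\ell^p$ of the kind studied in [7]. Lemma 2.7 then transfers it to $E$, so no extension theorem for nonexpansive mappings is needed.

**Theorem 3.5.** *Let $E$ be an infinite-dimensional reflexive Banach space with a weakly continuous duality mapping. Let $r_n>0$ satisfy $\sum r_n=\infty$. There are a nonexpansive mapping $T:E\to E$ whose only fixed point is $0$, and a point $x_0$, with the following property. For the m-accretive mapping $A=I-T$, the sequence*
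$$x_{n+1}=J^A_{r_n}x_n$$
*satisfies $\|x_n\|\ge\frac14$ for all $n$ and has no strong limit. If all $r_n\le1$, the same holds for the Mann iteration $x_{n+1}=(1-r_n)x_n+r_nTx_n$.*

*Proof.* Let $p$ be the exponent from Theorem 3.1.

**Step 1.** We construct a polygonal path in $\ell^p$. For $m\ge1$, consider the arc of unit vectors $v=ae_m+be_{m+1}$ with $a,b\ge0$. The norming functional of $v$ is $v^*=a^{p-1}e_m+b^{p-1}e_{m+1}$. Subdivide the arc by finitely many points, including its ends, so that consecutive norming functionals differ by at most $2^{-m-2}$ in the maximum norm. List all these points in order as $v_0=e_1,v_1,v_2,\dots$, and let $m(k)$ be the index of the arc containing both $v_{k-1}$ and $v_k$. Then
$$0\le1-\langle v_{k-1},v_k^*\rangle\le\langle v_k-v_{k-1},v_k^*-v_{k-1}^*\rangle\le2^{-m(k)-2}\|v_k-v_{k-1}\|_1 .$$
Each arc has $\ell^1$-length $2$, so the right sides sum to at most $\frac12$. Hence $c_k=\prod_{i=1}^k\langle v_{i-1},v_i^*\rangle$ lies in $[\frac12,1]$. Put $u_0=v_0$ and $u_k=c_kv_k$, and let $\Gamma_k$ be the segment $[u_{k-1},u_k]$. For $y\in\Gamma_k$ we have $\langle y,v_k^*\rangle=c_k$, so $\frac12\le\|y\|\le1$.

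For $k\geq1$, write $v_k=ae_m+be_{m+1}$ with $m=m(k)$, and put $\psi_k(y)=by_m-ay_{m+1}$. Let $L_k$ replace the coordinates $(y_m,y_{m+1})$ by $\langle y,v_k^*\rangle(a,b)$ and leave the others unchanged. Then $\|L_k\|\le1$ by Hölder's inequality, and $L_k=I$ on $\ker\psi_k$. Define
$$P_ky=y\ \text{ if }\psi_k(y)\le0,\qquad P_ky=L_ky\ \text{ if }\psi_k(y)\ge0 .$$
Splitting a segment where it meets $\ker\psi_k$ shows that $P_k$ is nonexpansive. Since $\psi_j(v_i)\le0$ for $i\ge j$ and $\psi_k(v_{k-1})\ge0=\psi_k(v_k)$, we obtain
$$P_jy=y\ \ (j<k),\qquad P_ky=u_k\qquad(y\in\Gamma_k).\tag{3.6}$$

**Step 2.** We choose the speeds along the path. Put $\theta_k=2^{-k}/24$, $\varepsilon_1=\frac14$ and $n_0=0$. Given $\varepsilon_k$ and $n_{k-1}$, choose first $n_k>n_{k-1}$ and then $\varepsilon_{k+1}\in(0,\varepsilon_k/2]$ so that
$$\prod_{n=n_{k-1}}^{n_k-1}(1+\varepsilon_kr_n)^{-1}\le\theta_k,\qquad5\varepsilon_{k+1}\sum_{n=n_{k-1}}^{n_k-1}r_n\le\theta_k .\tag{3.7}$$
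The mapping $S=I-\sum_k\varepsilon_k(I-P_k)$ is a convex combination of nonexpansive mappings that fix $0$. By (3.6),
$$\|y-Sy-\varepsilon_k(y-u_k)\|\le2\sum_{j>k}\varepsilon_j\le4\varepsilon_{k+1}\qquad(y\in\Gamma_k).$$

**Step 3.** We transfer the mapping to $E$. Each arc contains finitely many $v_k$, so we can choose $\eta_i>0$ with $\eta_{m(k)}+\eta_{m(k)+1}\le\varepsilon_{k+1}$ for all $k$. Take $V$ and $W$ from Lemma 2.7, and put $T=VSW$. Then $T$ is nonexpansive, $T0=0$, and $\|Tx\|<\|x\|$ for $x\ne0$.

For $y\in\Gamma_k$ we have $\|WVy-y\|\le\varepsilon_{k+1}\le\frac18$. Since $AVy=V(y-Sy)+V(Sy-SWVy)$, it follows that
$$\|AVy-\varepsilon_kV(y-u_k)\|\le5\varepsilon_{k+1},\qquad\|Vy\|\ge\|WVy\|\ge\tfrac38\qquad(y\in\Gamma_k).\tag{3.8}$$

**Step 4.** We show that the iterates from $x_0=Vu_0$ follow the path. In stage $k$, define points $y^k_n\in\Gamma_k$, for $n_{k-1}\le n\le n_k$, by
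$$y^k_{n_{k-1}}=u_{k-1},\qquad y^k_{n+1}-u_k=\frac{y^k_n-u_k}{1+\varepsilon_kr_n}.$$
By (3.8), the point $Vy^k_{n+1}+r_nAVy^k_{n+1}$ is within $5r_n\varepsilon_{k+1}$ of $Vy^k_n$. Applying the nonexpansive map $J^A_{r_n}$ gives
$$\|x_{n+1}-Vy^k_{n+1}\|\le\|x_n-Vy^k_n\|+5r_n\varepsilon_{k+1}.\tag{3.9}$$
By (3.7), the error grows by at most $\theta_k$ during stage $k$. Also $\|y^k_{n_k}-u_k\|\le2\theta_k$, so passing to the next stage adds at most $2\theta_k$. The total error is at most $3\sum\theta_k=\frac18$. Hence $\|x_n\|\ge\frac14$ by (3.8).

If $x_n\to x$, divide the identity $x_0-x_N=\sum_{n<N}r_nAx_{n+1}$ by $\sum_{n<N}r_n$ and let $N\to\infty$. This gives $Ax=0$, so $x=0$, which is impossible.

For the Mann iteration, use instead $y^k_{n+1}-u_k=(1-\varepsilon_kr_n)(y^k_n-u_k)$. The map $I-r_nA$ is nonexpansive, so (3.8) again gives (3.9). Since $1-t\le(1+t)^{-1}$, the remaining estimates are unchanged. The last identity holds with $Ax_n$ in place of $Ax_{n+1}$. ∎

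We finish by determining the scope of (1.1) within the class. Aoyama and Toyoda [1] proved convergence for one mapping without bounded variation conditions, in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Below, property $(m_p)$ takes the place of uniform convexity. The subsequence argument is of the type introduced by Maingé [17].

**Theorem 3.6.** *Let $E$ be reflexive with a weakly continuous duality mapping. Fix $l\ge2$, the weights $a_i$, and step sizes with $\inf r_n>0$.*

(i) *Let $\{\alpha_n\}$ satisfy* (1.2)*. The iteration* (1.1) *converges strongly to a common zero for all admissible data if and only if $E$ is strictly convex.*

(ii) *Let $E$ be strictly convex and $\alpha_n\equiv0$. The iteration* (1.1) *converges strongly to a common zero for all admissible data if and only if $E$ is finite-dimensional.*

*Proof.* The space $E$ is smooth and has $(m_p)$ for some $p$. This is Theorem 3.1 in infinite dimensions; otherwise take $p=2$. For $q\in\Omega$, put
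$$s_n=\|x_n-q\|^p,\qquad D_n=\sum_ia_i\big(\|x_n-q\|^p-\|J^{A_i}_{r_n}x_n-q\|^p\big).$$
Every term of $D_n$ is nonnegative, and $\|y_n-q\|^p\le s_n-D_n$.

(i) Let $E$ be strictly convex, take $q$ from Lemma 2.3, and let $\alpha<1$ be the contraction constant of $f$. By induction,
$$\|x_n-q\|\le\max\{\|x_0-q\|,\ \|f(q)-q\|/(1-\alpha)\}.$$
Put $t_n=p\langle f(q)-q,j_p(x_{n+1}-q)\rangle$. The subdifferential inequality and convexity give
$$s_{n+1}\le\|\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(y_n-q)\|^p+\alpha_nt_n\le\big(1-(1-\alpha^p)\alpha_n\big)s_n+\alpha_n\sigma_n,$$
where $\sigma_n=t_n-(1-\alpha_n)D_n/\alpha_n$. By Lemma 2.2, it suffices to prove $\limsup\sigma_n\le0$.

Suppose that $\sigma_n\ge\delta>0$ along a subsequence. Along it, $t_n\ge\delta$, and $D_n\to0$ because $\{t_n\}$ is bounded. We may also assume $x_n\rightharpoonup x$. Lemma 2.8 gives $x\in\Omega$ and $y_n\rightharpoonup x$, hence $x_{n+1}\rightharpoonup x$. Then $t_n\to p\langle f(q)-q,j_p(x-q)\rangle\le0$, a contradiction. Thus $x_n\to q$.

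If $E$ is not strictly convex, there are distinct unit vectors $z_1,z_2$ and a unit functional $g$ with $g(z_1)=g(z_2)=1$. On $K=E$ put $A_1x=x-g(x)z_1$, and $A_ix=x-g(x)z_2$ for $i\ge2$. These mappings are m-accretive and $\Omega=\{0\}$. Let $u=a_1z_1+(1-a_1)z_2$. For every $r>0$,
$$J_r^{A_1}u=\frac{u+rz_1}{1+r},\qquad J_r^{A_i}u=\frac{u+rz_2}{1+r}\quad(i\ge2).$$
So $f\equiv u$ and $x_0=u$ give the constant sequence $x_n=u\notin\Omega$.

(ii) In infinite dimensions, apply Theorem 3.5 with $A_1=\dots=A_l=A$. In finite dimensions, $s_{n+1}\le s_n-D_n$, so $\{x_n\}$ is bounded and $D_n\to0$. By Lemma 2.8, a cluster point $x$ belongs to $\Omega$. Since $\|x_n-x\|$ is nonincreasing, $x_n\to x$. ∎

**Remark 3.7.** Reflexivity in Theorem 3.2(i) may be replaced by the assumption that $E$ contains no copy of $\ell^1$. Such an infinite-dimensional space fails the Schur property by Rosenthal's $\ell^1$-theorem. Theorem 3.1 and the Kalton–Werner theorem quoted in the introduction then make all its separable subspaces reflexive. For spaces containing $\ell^1$ we obtain only Theorem 3.1, and no structural description.

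The proof of Theorem 3.5 uses only the maps $V$ and $W$ of Lemma 2.7. It therefore also applies to $L^p[0,1]$, $1<p<\infty$, which contains a contractively complemented isometric copy of $\ell^p$. We do not claim that theorem for every infinite-dimensional Banach space.
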